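# An Elementary Proof of the Almost Sure Rate of Kernel Intensity Estimation for Replicated Spatial Point Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Zhou obtained an almost sure rate for the integrated square error of a kernel intensity estimator based on independent replicated point patterns. Their setting has bounded point counts, a twice continuously differentiable intensity, and a bounded, centred kernel of bounded support. A short proof of this theorem is given, in which one even moment is expanded and its nonzero terms are counted. No martingale, exponential inequality or second-order intensity is used. A separate argument shows that, in the same setting and for deterministic bandwidths tending to zero, the logarithmic term of the rate can be removed.

**Keywords:** kernel estimator; intensity function; replicated spatial point patterns; integrated square error; moment method

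**2010 Mathematics Subject Classification:** 62M30

## §1. Introduction

In fields such as neuroanatomy, a spatial point process is often observed once in each of several subjects [1]. Its intensity function can then be estimated by averaging the kernel estimator of Diggle [2] over the replicates. Zhao and Zhou [3] studied this average for $n$ independent patterns in $R^d$ and bandwidth $h$. They expanded its pointwise bias and variance; see also van Lieshout [4]. Their main theorem states that, for bounded point counts and a smooth intensity, the square root of the integrated square error (ISE) is almost surely $O(\sqrt{\ln n/(nh^d)}+h^2)$.

The proof in [3] first bounds the expectation of $\sqrt{\mathrm{ISE}}$ through the bias and variance expansions. It then forms the Doob martingale of $\sqrt{\mathrm{ISE}}$, bounds the range of each increment, and quotes Hoeffding's martingale inequality [5]. This is the method of bounded differences [6], which Devroye [7] applied to kernel density estimators. The write-up can be shortened by quoting a Hoeffding inequality in Hilbert space, but that inequality then carries all the probabilistic work. Bach [8, Proposition 12] derives it from bounded differences. Pinelis [9] proves it with an exponential supermartingale. Rakhlin and Sridharan [10] reduce it to the scalar martingale inequality by gradient descent. Each of these routes needs both a martingale and an exponential moment estimate.

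The purpose of this paper is to prove the theorem with neither. The squared $L^2$ norm of a sum is a sum of inner products, so its $p$th power can be multiplied out. After centring, a term has mean zero whenever some replicate occurs in it exactly once. A crude count of the other terms, with $p=\lceil\ln n\rceil$, gives the full rate. The expectation and the fluctuation of the error need no separate treatment, and the assumption in [3] on the second-order intensity is not used.

The counting idea is classical for real random variables. It extends Cantelli's fourth moment proof of the strong law, and we follow the form given by Tao [11, Section 2.1]. The resulting moment bound in Hilbert space is also known up to the constant; for example, [12, Lemma 1] obtains it from bounded differences. Our contribution is the observation that the scalar count applies unchanged to products of inner products, and that it replaces the whole concentration argument of [3].

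As a supplement, we show that the logarithm is unnecessary under the same assumptions when $h\to0$. This part uses the pathwise reduction of [10], with a square root potential taken from Abernethy et al. [13]. They serve as an elementary substitute for Talagrand's inequality [14]. For ordinary density estimators, finer almost sure results on the ISE are due to Giné and Mason [15].

Section 2 describes the estimator and states the results. Section 3 contains the proofs, and Section 4 concludes.

## §2. The Estimator and Its Rates of Convergence

Let $N$ be a point process observed in a Borel set $D\subset R^d$ of finite volume, and let $N(D)$ be its number of points in $D$. Its intensity function $\lambda$ satisfies the Campbell formula

$$\mathsf E\sum_{x\in N\cap D}f(x)=\int_D f(x)\lambda(x)\,\mathrm dx .$$

The second-order intensity $\lambda_2$, when it exists, satisfies the corresponding formula for sums over ordered pairs of distinct points.

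Throughout, $k$ is a bounded measurable function that vanishes for $|x|>\rho$, with

$$\int k(x)\,\mathrm dx=1,\qquad \int xk(x)\,\mathrm dx=0 .$$

The bandwidths $h=h_n>0$ are deterministic, and $k_h(x)=h^{-d}k(x/h)$. For independent copies $N_1,N_2,\ldots$ of $N$, the estimator is

$$\widehat\lambda_{nh}(s)=\frac1n\sum_{i=1}^n\lambda^{(i)}_{nh}(s),\qquad \lambda^{(i)}_{nh}(s)=\sum_{x\in N_i\cap D}k_h(s-x).\tag{1}$$

As in the theorems of [3], no edge correction is applied.

We first recall the pointwise expansions [3, Theorem 1]. They are included, with their standard proof, only for completeness, and the later theorems do not depend on them.

**Theorem 1** Let $s$ be an interior point of $D$. Assume that $\lambda$ is twice continuously differentiable near $s$ and that $\lambda_2$ is bounded near $(s,s)$. As $h\to0$,

$$\mathsf E\widehat\lambda_{nh}(s)-\lambda(s)=\frac{h^2}2\int k(x)\,x^{\mathsf T}\nabla^2\lambda(s)x\,\mathrm dx+o(h^2),$$

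$$\mathsf{Var}\,[\widehat\lambda_{nh}(s)]=\frac{\lambda(s)}{nh^d}\int k^2(x)\,\mathrm dx+o\Big(\frac1{nh^d}\Big).$$

For the global error, fix a region $D'$ whose open $\epsilon$-neighbourhood $D'_{\oplus\epsilon}$ lies in $D$ for some $\epsilon>0$. Such a region is bounded, since otherwise $D$ would contain infinitely many disjoint balls of radius $\epsilon$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D')$, so that

$$\mathrm{ISE}=\|\widehat\lambda_{nh}-\lambda\|^2 .$$

The main result is [3, Theorem 2], stated here without its condition on $\lambda_2$.

**Theorem 2** Assume that $\lambda$ is twice continuously differentiable on a neighbourhood of the closure of $D'$, and that $N(D)\leqslant C$ a.s. for a constant $C>0$. Then

$$\sqrt{\mathrm{ISE}}=O\Big(\sqrt{\frac{\ln n}{nh^d}}\Big)+O\Big(\frac1{\sqrt{nh^d}}+h^2\Big)\qquad\text{a.s.}$$

In particular, $\mathrm{ISE}=O((\ln n/n)^{4/(4+d)})$ a.s. when $h\asymp(\ln n/n)^{1/(4+d)}$.

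In [3] the smoothness of $\lambda$ is said to hold "in $D'$". It has to be understood as holding across the boundary of $D'$, as above, because the kernel reaches outside $D'$. For instance, let $D=(0,3)$ and $D'=(1,2)$, let $N$ be one uniform point of $D'$, and let $k$ be uniform on $[-1,1]$. Then $\lambda$ is constant in $D'$, but the norm of the bias has order $h^{1/2}$ instead of $h^2$.

The supplementary result is the following.

**Theorem 3** Under the assumptions of Theorem 2, if $h\to0$, then

$$\sqrt{\mathrm{ISE}}=O\Big(\frac1{\sqrt{nh^d}}+h^2\Big)\qquad\text{a.s.}$$

In particular, $\mathrm{ISE}=O(n^{-4/(4+d)})$ a.s. when $h\asymp n^{-1/(4+d)}$.

## §3. Proofs

Suppose that the closed ball of radius $\rho h$ about $s$ lies in $D$ and that $\lambda$ is differentiable on it. The Campbell formula and the conditions on $k$ give

$$\mathsf E\widehat\lambda_{nh}(s)-\lambda(s)=\int k(x)\big[\lambda(s-hx)-\lambda(s)+hx^{\mathsf T}\nabla\lambda(s)\big]\,\mathrm dx.\tag{2}$$

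**Proof of Theorem 1** By Taylor's formula, the bracket in (2) equals $\frac12h^2x^{\mathsf T}\nabla^2\lambda(s)x+o(h^2)$ uniformly for $|x|\leqslant\rho$. This proves the first expansion. For small $h$, independence and the two Campbell formulas give

$$\begin{aligned}n\,\mathsf{Var}\,[\widehat\lambda_{nh}(s)]={}&h^{-d}\int k^2(x)\lambda(s-hx)\,\mathrm dx\\&+\iint k(x)k(y)\lambda_2(s-hx,s-hy)\,\mathrm dx\,\mathrm dy-[\mathsf E\widehat\lambda_{nh}(s)]^2 .\end{aligned}$$

The first integral tends to $\lambda(s)\int k^2$, and the last two terms are bounded. □

The proof of Theorem 2 rests on the following count.

**Lemma 4** Let $X_1,\ldots,X_n$ be independent random elements of $L^2(D')$ with mean zero and $\|X_i\|\leqslant b$ a.s. For every integer $1\leqslant p\leqslant n$,

$$\mathsf E\|X_1+\cdots+X_n\|^{2p}\leqslant(\mathrm e\,npb^2)^p .$$

**Proof** Multiplying out, the left side equals

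$$\sum_{i_1,\ldots,i_{2p}=1}^n\mathsf E\big[\langle X_{i_1},X_{i_2}\rangle\cdots\langle X_{i_{2p-1}},X_{i_{2p}}\rangle\big].$$

Every term is at most $b^{2p}$ by the Cauchy–Schwarz inequality. If an index $i$ occurs exactly once, the product is linear in $X_i$ when the other variables are fixed, so integrating over $X_i$ first gives zero. In every other term the $2p$ indices take at most $p$ values, and hence all lie in some $p$-element subset of $\{1,\ldots,n\}$. The number of these terms is therefore at most

$$\binom np p^{2p}\leqslant (np)^p\,\frac{p^p}{p!}\leqslant(\mathrm e\,np)^p.\qquad\square$$

**Proof of Theorem 2** For each $n\geqslant2$, put

$$X_i=\lambda^{(i)}_{nh}-\mathsf E\lambda^{(i)}_{nh},\qquad \kappa=\Big(\int k^2\Big)^{1/2},\qquad b=2C\kappa h^{-d/2}.$$

By (1), $\lambda^{(i)}_{nh}$ is a sum of at most $C$ translates of $k_h$, each of norm at most $\kappa h^{-d/2}$. Thus $\lambda^{(i)}_{nh}$ and its mean both have norm at most $b/2$, and $\|X_i\|\leqslant b$. With $p=\lceil\ln n\rceil$, Markov's inequality and Lemma 4 give

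$$\mathsf P\big(\|X_1+\cdots+X_n\|^2>\mathrm e^3npb^2\big)\leqslant \mathrm e^{-2p}\leqslant n^{-2}.$$

Since $2\mathrm e^{3/2}<9$, the Borel–Cantelli lemma shows that almost surely, for all large $n$,

$$\|\widehat\lambda_{nh}-\mathsf E\widehat\lambda_{nh}\|=\frac1n\|X_1+\cdots+X_n\|\leqslant9C\kappa\sqrt{\frac{\lceil\ln n\rceil}{nh^d}}.\tag{3}$$

It remains to bound the bias. The closure of $D'$ is compact, so after decreasing $\epsilon$ we may assume that $\lambda$ and $\nabla^2\lambda$ are continuous and bounded on $D'_{\oplus\epsilon}$. If $\rho h<\epsilon$, Taylor's formula bounds the bracket in (2) by a constant times $h^2$, uniformly for $s\in D'$ and $|x|\leqslant\rho$. Hence

$$\|\mathsf E\widehat\lambda_{nh}-\lambda\|=O(h^2).\tag{4}$$

If $\rho h\geqslant\epsilon$, then (4) is immediate, because its left side is at most $b/2+\|\lambda\|=O(1)$.

Adding (3) and (4) proves the first assertion. For $h\asymp(\ln n/n)^{1/(4+d)}$ both bounds have order $(\ln n/n)^{2/(4+d)}$, which proves the second. □

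The proof of the main theorem is now complete. The remaining argument is needed only to remove the logarithm.

**Proof of Theorem 3** Keep $X_i$, $b$ and $\epsilon$ as above. Let $M$ bound $\lambda$ on $D'_{\oplus\epsilon}$, and take $n$ so large that $\rho h<\epsilon$. By (1) and the Campbell formula,

$$\int_{D'}|X_i|\leqslant2C\int|k|\quad\text{a.s.},\qquad \mathsf E|X_i(s)|\leqslant2M\int|k|\quad(s\in D').$$

For a fixed $u$ with $\|u\|\leqslant1$, the Cauchy–Schwarz inequality therefore gives

$$\mathsf E\langle u,X_i\rangle^2\leqslant\mathsf E\Big[\int_{D'}|X_i|\int_{D'}u^2|X_i|\Big]\leqslant4CM\Big(\int|k|\Big)^2=:\sigma^2,\tag{5}$$

where $\sigma^2$ does not depend on $n$ or $h$.

For $0\leqslant j\leqslant n$, let $S_j=X_1+\cdots+X_j$ and $R_j=[\|S_j\|^2+(n-j)b^2]^{1/2}$. For $j\geqslant1$ we have $R_{j-1}>0$ and $R_j^2\leqslant R_{j-1}^2+2\langle S_{j-1},X_j\rangle$. Consequently

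$$R_j\leqslant\frac{R_j^2+R_{j-1}^2}{2R_{j-1}}\leqslant R_{j-1}+\xi_j,\qquad \xi_j=\Big\langle\frac{S_{j-1}}{R_{j-1}},X_j\Big\rangle .$$

Summing over $j$ yields

$$\|S_n\|\leqslant b\sqrt n+\sum_{j=1}^n\xi_j.\tag{6}$$

Since $\|S_{j-1}\|\leqslant R_{j-1}$, we have $|\xi_j|\leqslant b$. Given $X_1,\ldots,X_{j-1}$, the variable $\xi_j$ has mean zero and, by (5), second moment at most $\sigma^2$. Put $t=1/(b+\sqrt n)$. The inequality $\mathrm e^x\leqslant1+x+x^2$ for $|x|\leqslant1$ gives

$$\mathsf E(\mathrm e^{t\xi_j}\mid X_1,\ldots,X_{j-1})\leqslant1+\sigma^2/n .$$

Successive conditioning gives $\mathsf E\exp(t\sum_j\xi_j)\leqslant \mathrm e^{\sigma^2}$, and so $\mathsf P(t\sum_j\xi_j>2\ln n)\leqslant \mathrm e^{\sigma^2}n^{-2}$. By (6) and the Borel–Cantelli lemma, almost surely, for all large $n$,

$$\|\widehat\lambda_{nh}-\mathsf E\widehat\lambda_{nh}\|\leqslant\frac b{\sqrt n}\Big(1+\frac{2\ln n}{\sqrt n}\Big)+\frac{2\ln n}{\sqrt n}.$$

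The first term is $O(1/\sqrt{nh^d})$. Comparing $h$ with $n^{-1/(4+d)}$ shows that

$$\frac1{\sqrt{nh^d}}+h^2\geqslant n^{-2/(4+d)}\geqslant n^{-2/5},$$

so the second term is of smaller order than the asserted rate. Adding (4) finishes the proof. □

## §4. Conclusions

For replicated point patterns with bounded counts, the almost sure rate of Zhao and Zhou follows from counting the nonzero terms in one moment of order $2\lceil\ln n\rceil$. The bound (3) on the random part of the error has an explicit constant. It uses only independence of the replicates, the bound on the counts and square integrability of the kernel. Smoothness of the intensity enters through the bias alone, and no further condition on the dependence within a pattern is needed.

Under the same assumptions, a second short argument removes the logarithm for deterministic bandwidths tending to zero. With $h\asymp n^{-1/(4+d)}$, the ISE thus satisfies almost surely the bound $O(n^{-4/(4+d)})$ obtained in [3] for its mean.

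## References

[1] DIGGLE P J, LANGE N, BENEŠ F M. Analysis of variance for replicated spatial point patterns in clinical neuroanatomy [J]. *J Amer Statist Assoc*, 1991, **86(415)**: 618–625.

[2] DIGGLE P. A kernel method for smoothing point process data [J]. *J Roy Statist Soc Ser C*, 1985, **34(2)**: 138–147.

[3] ZHAO J, ZHOU X Q. Asymptotic properties of nonparametric intensity estimation for replicated spatial point patterns [J]. *Chinese J Appl Probab Statist*, 2018, **34(5)**: 450–462.

[4] VAN LIESHOUT M N M. Infill asymptotics and bandwidth selection for kernel estimators of spatial intensity functions [J]. *Methodol Comput Appl Probab*, 2020, **22(3)**: 995–1008.

[5] HOEFFDING W. Probability inequalities for sums of bounded random variables [J]. *J Amer Statist Assoc*, 1963, **58(301)**: 13–30.

[6] MCDIARMID C. On the method of bounded differences [C] // *Surveys in Combinatorics, 1989*. Cambridge: Cambridge University Press, 1989: 148–188.

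[7] DEVROYE L. Exponential inequalities in nonparametric estimation [C] // *Nonparametric Functional Estimation and Related Topics*. Dordrecht: Kluwer, 1991: 31–44.

[8] BACH F. High-dimensional non-linear variable selection through hierarchical kernel learning [EB/OL]. arXiv:0909.0844, 2009.

[9] PINELIS I. Optimum bounds for the distributions of martingales in Banach spaces [J]. *Ann Probab*, 1994, **22(4)**: 1679–1706.

[10] RAKHLIN A, SRIDHARAN K. On equivalence of martingale tail bounds and deterministic regret inequalities [EB/OL]. arXiv:1510.03925, 2015.

[11] TAO T. *Topics in Random Matrix Theory* [M]. Providence, RI: American Mathematical Society, 2012.

[12] NGUYEN-CUNG T, NGUYEN B T. Algorithmic stability I: concentration in Hilbert space [EB/OL]. arXiv:2611.39677, 2026.

[13] ABERNETHY J, BARTLETT P L, RAKHLIN A, TEWARI A. Optimal strategies and minimax lower bounds for online convex games [C] // *Proceedings of the 21st Annual Conference on Learning Theory*, 2008.

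[14] TALAGRAND M. New concentration inequalities in product spaces [J]. *Invent Math*, 1996, **126(3)**: 505–563.

[15] GINÉ E, MASON D M. The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator [J]. *Bernoulli*, 2004, **10(4)**: 721–752.
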